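# On the Number of Checkpoints in Minimum Attention Control of Linear Systems: A Spectral Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum attention controller of Donkers, Tabuada and Heemels holds its input for a long time $h$. It limits the intersample response by requiring a control Lyapunov function to have decayed at a number of intermediate instants, or checkpoints, each of which enlarges an optimisation problem that is solved online. In this report, we ask how many checkpoints are needed. For every linear plant of order $n$, with arbitrary complex eigenvalues, and every norm as Lyapunov function, we construct $O((n+W)/\sqrt\varepsilon)$ checkpoints that limit the overshoot to a factor $1+\varepsilon$, $0<\varepsilon\le1$. The explicit index $W$ measures how much the plant can oscillate within one interval before its modes die out. It is at most $h$ times the largest frequency. It is also at most the sum of $|\mathrm{Im}\,\lambda|/|\mathrm{Re}\,\lambda|$ over the nonreal eigenvalues, shifted by the required convergence rate. Hence, the cost of a well-damped mode does not depend on its speed. For $n\ge34$, any prescribed bound on $W$ and all sufficiently small $\varepsilon$, we show that this order is optimal in the worst case over plants, even for $\infty$-norm-based Lyapunov functions.

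## 1 Introduction

When a control task shares a processor or a network with other tasks, it is desirable to execute it rarely. Self-triggered control [1] and minimum attention control (MAC) [2, 3] do so by predicting how long the current input can be held. Anytime attention control (AAC) [3] treats the related situation in which a scheduler prescribes this time. In all three cases, the plant runs in open loop for long periods, and its behaviour between executions becomes a design concern.

For linear plants, Donkers, Tabuada and Heemels [4] address this concern with extended control Lyapunov functions (eCLFs). One held input has to make such a function decay at $L$ instants, which we call *checkpoints*. For $\infty$-norm-based eCLFs, this gives a linear program whose size is proportional to $L$. It is observed in [4] that $L$ can be traded against the closed-loop gain. The estimate given there [4, Lemma 3.4] certifies an overshoot $1+\varepsilon$ on an interval of length $h$ only if $L\ge\|A\|h/\varepsilon$, where $A$ is the system matrix. This suggests that executing the task half as often makes each execution twice as large, and that a single fast mode makes the method expensive. We ask whether this is a property of the problem or only of the estimate.

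Later work on intersample behaviour includes constraint tightening based on a speed bound [5] and verification for a given state and input [6]. Uniform step sizes for switched systems are derived from inequalities for exponentials in [7]. The second-order estimate of [8] leads to a number of points of order $h\|A^2\|^{1/2}/\sqrt\varepsilon$, which still grows with the speed of the fastest mode.

In approximation theory, the corresponding question is the discretisation of the uniform norm. For sums of $n$ exponentials with real, separated exponents, Kroó [9] obtains order $n/\sqrt\varepsilon$ points, times a logarithm that depends on $\varepsilon$ and on the size and separation of the exponents. Complex exponents behave differently, as lacunary trigonometric polynomials require exponentially many points in $n$; see [10] and the references therein. We know of no earlier bound on the number of points that accounts for the balance between oscillation and damping.

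In this report, we give such a bound. We show that $O((n+W)/\sqrt\varepsilon)$ checkpoints suffice, where $W$ is the oscillation index defined in (4) below. The eigenvalues may be stable or unstable, real or complex, repeated or arbitrarily far apart. The checkpoints are computed from the eigenvalues, the convergence rate and $h$ alone. We also show that the order cannot be improved in the worst case, in the range of parameters given in Theorem 5.2. These results concern orders of growth: the absolute constants in the upper bounds are large, and we have not optimised them.

Section 2 states the problem. Section 3 bounds the curvature of the intersample response, and Section 4 turns this bound into checkpoints and into MAC and AAC laws. Section 5 contains the lower bound, followed by examples in Section 6 and conclusions in Section 7. All proofs are collected in Appendix A.

### 1.1 Nomenclature

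For vectors, $\|\cdot\|$ is the $\infty$-norm, and for matrices it is the induced norm. For a function $f$ and an interval $I$, we write $\|f\|_I:=\sup_{t\in I}|f(t)|$. For a list $\Lambda=(\lambda_1,\ldots,\lambda_d)$ of complex numbers, with repetitions allowed, $E(\Lambda)$ is the space of complex solutions of $\prod_j(\frac{\mathrm d}{\mathrm dt}-\lambda_j)f=0$. For the empty list, it is $\{0\}$. The Lebesgue measure of a set $Z$ is $|Z|$, and $1/0:=\infty$. The letter $C$ denotes positive absolute constants, not necessarily the same at each occurrence.

## 2 Problem Formulation

In this section, we recall the notion of an eCLF and state the problem. Consider the plant
$$\tfrac{\mathrm d}{\mathrm dt}x=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^{n_u},\tag{1}$$
whose input is constant between execution instants $t_k$. The response to an initial state $x$ and a constant input $u$ is
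$$\xi(t,x,u):=e^{At}x+\int_0^te^{As}\,\mathrm ds\,Bu.$$

Let $V$ be a norm with $\underline a\|x\|\le V(x)\le\overline a\|x\|$, for instance $V(x)=\|Px\|$ with $P\in\mathbb R^{m\times n}$ of rank $n$. Given a convergence rate $\alpha>0$, a control gain bound $\beta>0$ and a set of times $\mathcal H$, define
$$F_{\mathcal H}(x,\alpha):=\big\{u \;\big|\; \|u\|\le\beta\|x\|\text{ and }V(\xi(t,x,u))\le e^{-\alpha t}V(x)\text{ for all }t\in\mathcal H\big\}.\tag{2}$$
A *set of checkpoints* for an interexecution time $h$ is a set $\mathcal H=\{\hbar_1,\ldots,\hbar_L\}$ with $0<\hbar_1<\cdots<\hbar_L=h$.

**Definition 2.1** ([4]). *The norm $V$ is an eCLF for (1), $\alpha$, $\beta$ and $\mathcal H$ if $F_{\mathcal H}(x,\alpha)\neq\emptyset$ for all $x$.*

The associated control law holds any input from $F_{\mathcal H}(x(t_k),\alpha)$ until $t_{k+1}=t_k+h$. We define its *overshoot* as
$$\kappa(\mathcal H):=\sup\Big\{\frac{e^{\alpha t}V(\xi(t,x,u))}{V(x)}\;\Big|\;x\ne0,\ u\in F_{\mathcal H}(x,\alpha),\ t\in[0,h]\Big\}.\tag{3}$$
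Since $h\in\mathcal H$, all closed-loop solutions satisfy $V(x(t))\le\kappa(\mathcal H)e^{-\alpha t}V(x(0))$. The first interval shows that no smaller constant has this property. In particular, the closed loop is globally exponentially stable (GES) with rate $\alpha$ and gain $c=\kappa(\mathcal H)\overline a/\underline a$, meaning that $\|x(t)\|\le ce^{-\alpha t}\|x(0)\|$ for all $t\ge0$.

- The Checkpoint Problem: *Given $h>0$ and $\varepsilon\in(0,1]$, find a set of checkpoints with $\kappa(\mathcal H)\le1+\varepsilon$ that has as few elements as possible.*

Our answer involves the following quantity.

**Definition 2.2.** *The oscillation index of a list $\Lambda$ on an interval of length $h$ is*
$$W:=\int_0^\infty\min\Big\{h,\sum_{j:\,|\mathrm{Im}\,\lambda_j|>\nu}\frac1{|\mathrm{Re}\,\lambda_j|}\Big\}\,\mathrm d\nu.\tag{4}$$
*The oscillation index of the plant is that of the eigenvalues $\lambda_1,\ldots,\lambda_n$ of $A+\alpha I$.*

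Thus, each frequency $\nu$ is counted for the sum of the time constants of the modes that oscillate faster than $\nu$, but never for longer than $h$. Splitting the integral at any $\omega_0\ge0$ gives
$$W\le\omega_0h+\sum_{j:\,|\mathrm{Im}\,\lambda_j|>\omega_0}\frac{|\mathrm{Im}\,\lambda_j|}{|\mathrm{Re}\,\lambda_j|}.\tag{5}$$
In particular, $W\le\omega h$, where $\omega:=\max_j|\mathrm{Im}\,\lambda_j|$. The choice $\omega_0=0$ gives a bound that does not involve $h$.

## 3 Bounding the Intersample Behaviour using Exponential Sums

Every component of $e^{\alpha t}\xi(t,x,u)$ belongs to $E(\lambda_1,\ldots,\lambda_n,\alpha)$. In this section, we therefore fix an arbitrary list $\Lambda$ of length $d\ge1$ and bound the second derivative of functions in $E(\Lambda)$ that are bounded on $[0,h]$. The individual modes of such a function can be arbitrarily large and cancel each other, so they cannot be estimated one by one.

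### 3.1 Preliminary Results on Exponential Sums

The first lemma shows that any group of modes can be discarded away from the endpoints, at distances beyond the sum of its time constants. No gap between the discarded and the remaining exponents is required. The proof uses interpolation remainders, as in Turán's power sum method [11].

**Lemma 3.1.** *Let $\Lambda'$ be a sublist of $\Lambda$, let $T:=\sum_{\lambda\in\Lambda'}1/|\mathrm{Re}\,\lambda|$, and let $0<\delta<h/2$. For every $f\in E(\Lambda)$ with $\|f\|_{[0,h]}\le1$, there is a $g\in E(\Lambda\setminus\Lambda')$ such that*
$$\|f-g\|_{[\delta,h-\delta]}\le16\cdot2^{-\delta/(16T)}.$$

*Proof:* See Appendix A. □

The second lemma treats the remaining modes. Estimating an exponential sum through a contour integral of a rational function is in the spirit of Newman's inequality [12]. Passing from growth in the complex plane to derivative bounds is a standard device; see, e.g., [13].

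**Lemma 3.2.** *Let $g\in E(\lambda_1,\ldots,\lambda_k)$ satisfy $\|g\|_{[0,\ell]}\le1$, and let $0<\tau\le\ell/k$. Put $r_j:=(|\lambda_j|+2/\tau)^{1/2}$, take $R\ge4\max_jr_j^2$, and let $\nu:=\sum_jr_j/\sqrt R$. Then*
$$|g''(t)|\le C(R+\nu/t)^2\qquad\text{for }0<t\le\ell/2.$$

*Proof:* See Appendix A. □

### 3.2 A Curvature Bound

We will combine the two lemmas at a threshold that depends on time. Let
$$T(R):=\sum_{j:\,|\lambda_j|>R}\frac1{|\mathrm{Re}\,\lambda_j|},\qquad\vartheta(R):=\min\{h,T(R)\},\qquad\chi(y):=\min\{y^{-1/2},y^{-2}\},$$
with $\chi(\infty)=0$. For $t\in(0,h]$, define
$$\eta(t):=\frac d{\sqrt{ht}}+\int_0^\infty\chi\big(t/\vartheta(R)\big)\,\mathrm dR.\tag{6}$$
Roughly speaking, modes faster than $\eta(t)$ have died out at distance $t$ from the endpoints. The function $\eta$ is continuous, is at least $d/h$, and tends to infinity as $t\downarrow0$. Moreover, $\sqrt t\,\eta(t)$ is nonincreasing. We can therefore define
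$$\mu_j:=\max\{|\lambda_j|,d/h\},\qquad\theta_j:=\max\{t\in(0,h]\mid\eta(t)\ge\mu_j\},$$
and the positive, nonincreasing density
$$\rho(t):=\eta(t)+\sum_{j:\,t\le\theta_j}t^{-3/4}\theta_j^{-1/4}.\tag{7}$$

**Theorem 3.3.** *It holds that $\int_0^h\rho(t)\,\mathrm dt\le12d+6W$. Furthermore, every $f\in E(\Lambda)$ satisfies*
$$|f''(t)|\le C\,\rho(\min\{t,h-t\})^2\,\|f\|_{[0,h]}\qquad\text{for }0<t<h.$$

*Proof:* See Appendix A. □

## 4 Obtaining Small Sets of Checkpoints

In this section, we place the checkpoints according to the density $\rho$. This follows the classical rule of equidistributing the square root of the second derivative [14].

**Algorithm 4.1** (Checkpoint Selection). Let $\Lambda$, $h$ and an even number $L\ge2$ be given.

1. Form $\rho$ as in (7).
2. Choose $0=\hbar_0<\hbar_1<\cdots<\hbar_{L/2}=h/2$ such that $\rho$ has the same integral over each of the intervals $[\hbar_{l-1},\hbar_l]$.
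3. Set $\hbar_{L-l}:=h-\hbar_l$ for $0\le l<L/2$, and return $\mathcal H=\{\hbar_1,\ldots,\hbar_L\}$.

**Lemma 4.2.** *Let $f\in E(\Lambda)$, and let $\tilde f$ be its piecewise linear interpolant at $\hbar_0,\ldots,\hbar_L$. Then*
$$\|f-\tilde f\|_{[0,h]}\le C\Big(\frac{d+W}L\Big)^2\|f\|_{[0,h]}.$$

*Proof:* See Appendix A. □

We can now state the main result.

**Theorem 4.3.** *There is an absolute constant $C_0$ with the following property. Let $A\in\mathbb R^{n\times n}$, $\alpha>0$, $h>0$ and $\varepsilon\in(0,1]$, and let $W$ be the oscillation index of the plant. Apply Algorithm 4.1 to $(\lambda_1,\ldots,\lambda_n,\alpha)$ with any even*
$$L\ge C_0\,\frac{n+W}{\sqrt\varepsilon}.\tag{8}$$
*Then $\kappa(\mathcal H)\le1+\varepsilon$ for every input matrix $B$, every $\beta>0$ and every norm $V$.*

*Proof:* See Appendix A. □

To apply this to MAC and AAC, fix $\varepsilon$ and let $\mathcal H(h,\alpha)$ be the set obtained with the smallest even $L$ satisfying (8). Call the pair $(h,\alpha)$ *feasible* at $x$ if $F_{\mathcal H(h,\alpha)}(x,\alpha)\ne\emptyset$. Call it *ideally feasible* at $x$ if $F_{[0,h]}(x,\alpha)\ne\emptyset$, that is, if decay can be enforced at all times in $[0,h]$. For $V(x)=\|Px\|$, feasibility is decided by a linear program with $n_u$ variables and $2mL+2n_u$ constraints.

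Given finite sets of interexecution times and of convergence rates, we consider two laws.

- The MAC law keeps $\alpha$ fixed and selects the largest $h$ that is feasible at $x(t_k)$.
- The AAC law receives $h$ from the scheduler and selects the largest $\alpha$ that is feasible at $x(t_k)$.

Both laws then hold any input from the corresponding set (2) for a time $h$.

**Corollary 4.4.**

1. *Suppose that the smallest interexecution time is ideally feasible with rate $\alpha$ at every state. Then the MAC law is well defined and renders (1) GES with rate $\alpha$ and gain $(1+\varepsilon)\overline a/\underline a$. At every state, it selects a time no smaller than any ideally feasible candidate.*
2. *Suppose that the smallest rate $\alpha_1$ is ideally feasible with every interexecution time at every state. Then the AAC law is well defined and renders (1) GES with rate $\alpha_1$ and the same gain. At every state, it selects a rate no smaller than any ideally feasible candidate.*

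*Proof:* See Appendix A. □

**Remark 4.5.** In [4], one grid serves both as the set of candidate interexecution times and as the set of checkpoints, so the constraints for different candidates are nested. Here, each candidate has its own checkpoints, computed offline. We make no claim about nested sets.

**Remark 4.6.** Lemma 4.2 can also be applied to linear functionals of $e^{At}$. It then shows that, in every matrix norm, $e^{At}$ stays within $C((n+W)/L)^2\max_{s\in[0,h]}\|e^{As}\|$ of a polygonal path with $L+1$ vertices. Here, $W$ is computed from the eigenvalues of $A$ itself.

## 5 Showing that the Bound is Tight in the Worst Case

In this section, we show that the order in (8) cannot be lowered, even if the checkpoints are tailored to $B$, $\beta$ and $V$. The first step is to find a space of decaying exponential sums that can place a narrow peak anywhere in an interval.

**Lemma 5.1.** *There is an absolute constant $\varepsilon_0\in(0,1/100]$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, let $k\ge1$ and $r\ge2$ be integers, and let $0\le b\le k\varepsilon^{-r/4}$. Then there are $b_1,\ldots,b_{2r}\in[0,b]$ and a set $Z\subset\mathbb R$ with $|Z|\le C\sqrt\varepsilon/(k+b)$ such that, for every $t_0\in[0,\ln2]$, the real space*
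$$\mathcal E:=\mathrm{span}\{e^{-jt}\cos b_it,\ e^{-jt}\sin b_it\mid j=k,\ldots,4k,\ i=1,\ldots,2r\}$$
*contains a function $f$ with $f(t_0)=\|f\|_{[0,\infty)}=1$ and*
$$f(t)\le1-20\varepsilon\qquad\text{for all }t\in[0,1]\text{ with }t-t_0\notin Z.$$

*Proof:* See Appendix A. □

The second step is to realise these peaks as intersample responses of an eCLF.

**Theorem 5.2.** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge34$, $h>0$, $0<\varepsilon\le\varepsilon_0$ and*
$$0\le\Omega\le\max\{n/\sqrt\varepsilon,\ \varepsilon^{-n/130}\}.\tag{9}$$
*Then there are a stable single-input plant of order $n$, a rate $\alpha>0$ and a norm $V(x)=\|Px\|$ such that:*

1. *$W\le\omega h\le\Omega$;*
2. *$V$ is an eCLF for every set of checkpoints and every $\beta>0$;*
3. *for $\beta\ge1$, every set of checkpoints for $h$ with $\kappa(\mathcal H)\le1+\varepsilon$ has at least $c_0(n+\Omega)/\sqrt\varepsilon$ elements.*

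*If $\Omega\le n/\sqrt\varepsilon$, the plant can also be chosen to satisfy $|\mathrm{Im}\,\lambda_j|\le(\Omega/n)|\mathrm{Re}\,\lambda_j|$ for all $j$.*

*Proof:* See Appendix A. □

The last statement shows that the bound obtained from (5) with $\omega_0=0$ also has the right worst-case order in that range. For fixed $n$ and $\Omega$, condition (9) holds for all sufficiently small $\varepsilon$. Some condition of this kind is unavoidable, because a covering argument bounds the required number of points in terms of $n$ and $\varepsilon$ alone, cf. [10]. Individual plants may need fewer checkpoints than (8), and we do not bound the number of rows of $P$ in Theorem 5.2.

## 6 Illustrative Examples

### 6.1 A Slow Oscillation and a Fast Actuator

Let $A+\alpha I$ have the eigenvalues $\pm\mathrm i$ and $-\sigma\pm\mathrm i\sigma$, with $\sigma>1$. Since $\|A\|\ge\sigma$, the estimate of [4] asks for at least $\sigma h/\varepsilon$ checkpoints. However, (5) with $\omega_0=1$ gives $W\le h+2$. Hence, $O((1+h)/\sqrt\varepsilon)$ checkpoints suffice, uniformly in $\sigma$.

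### 6.2 A Flexible Structure

Consider a plant with flexible modes of natural frequencies $\omega_j$ and damping ratios $\zeta_j\in(0,1)$, whose other eigenvalues are real and possibly unstable. If $\alpha\le\frac12\min_j\zeta_j\omega_j$, then (5) with $\omega_0=0$ gives $W\le4\sum_j1/\zeta_j$. Hence,
$$O\Big(\big(n+\textstyle\sum_j1/\zeta_j\big)/\sqrt\varepsilon\Big)$$
checkpoints suffice. This number depends neither on the natural frequencies nor on the interexecution time.

## 7 Conclusion

In this report, we quantified the tradeoff between the overshoot allowed by an eCLF and its number of checkpoints. For norms as Lyapunov functions, order $(n+W)/\sqrt\varepsilon$ explicitly placed checkpoints always suffice. In the range covered by Theorem 5.2, this order is necessary for some plants. Thus, only oscillation that persists can force a large number of checkpoints relative to $n/\sqrt\varepsilon$. Finding practical constants, and finding the best nested sets of checkpoints, are left for future work.

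## Appendix A: Proofs of Theorems and Lemmas

**Proof of Lemma 3.1:** If $T=0$, take $g=f$, and if $T=\infty$, take $g=0$. Otherwise, rescale time so that $T=1$. If $\delta<32$, the choice $g=0$ again suffices. We may therefore assume that $q:=\lfloor\delta/16\rfloor-2\ge0$.

Every $\lambda\in\Lambda'$ now has $|\mathrm{Re}\,\lambda|\ge1$. Divide $\Lambda'$ into the groups $\{2^i\le\pm\mathrm{Re}\,\lambda<2^{i+1}\}$, $i\ge0$. Writing $k$ for the size of a group, the sum of $k2^{-i}$ over all groups is at most $2$.

Fix a nonempty group. Let $\tau:=\mp4\cdot2^{-i}$, and let $z_1,\ldots,z_k$ be the numbers $e^{\lambda\tau}$ for $\lambda$ in the group. Then $|z_j|\le\gamma:=e^{-4}$. Put $N:=2k+i+q$, and let $Q$ be the remainder of $z^N$ on division by $\prod_j(z-z_j)$. Newton's interpolation formula gives
$$Q(z)=\sum_{l=0}^{k-1}Q_l\prod_{j\le l}(z-z_j),$$
where $Q_l$ is the sum of the $\binom Nl$ monomials of degree $N-l$ in $z_1,\ldots,z_{l+1}$. Since $N-l\ge N/2$, the absolute values of the coefficients of $Q$ sum to at most
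$$\sum_{l<k}\binom Nl\gamma^{N-l}(1+\gamma)^l\le\gamma^{N/2}(2+\gamma)^N\le2^{-N}.$$

Let $S$ be the shift $(Sf)(t)=f(t+\tau)$, and let $U:=S^{-N}Q(S)$. The operator $S-e^{\lambda\tau}$ lowers the degree of the polynomial multiplying $e^{\lambda t}$ and raises no other degree. Thus, it removes one copy of $\lambda$ from the list of exponents. Since $I-U=S^{-N}(S^N-Q(S))$ is a multiple of $\prod_j(S-z_j)$, it removes the whole group.

It follows that $g:=\prod(I-U)f$, with the product taken over all nonempty groups, belongs to $E(\Lambda\setminus\Lambda')$. Expanding the product expresses $f-g$ as a linear combination of translates of $f$. The translations have length at most
$$\sum4\cdot2^{-i}(2k+i+q)\le32+16q\le\delta.$$
Furthermore, $\sum2^{-N}\le2\sum_{i\ge0}2^{-2-i-q}=2^{-q}$. Hence, the absolute values of the coefficients in this combination sum to at most
$$\exp(2^{-q})-1\le2^{1-q}\le16\cdot2^{-\delta/16}.\qquad\square$$

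**Proof of Lemma 3.2:** We first show that
$$|g(z)|\le e^{R|z|+5\nu}\qquad\text{for all }z\in\mathbb C.\tag{10}$$

The Laplace transform $G$ of $g$ is a strictly proper rational function with denominator $\prod_j(s-\lambda_j)$. Let $p(z):=\prod_j(z-e^{\lambda_j\tau})=\sum_{l=0}^kp_lz^l$. Then $\sum_lp_lg(t+l\tau)=0$ for all $t$. Taking Laplace transforms and continuing analytically, we obtain
$$p(e^{s\tau})G(s)=\sum_{l=0}^kp_le^{sl\tau}\int_0^{l\tau}e^{-st}g(t)\,\mathrm dt.$$

Put $a_j:=\mathrm{Re}\,\lambda_j$, and let $s>0$ be real and different from all $a_j$. As $k\tau\le\ell$, each integral has modulus at most $1/s$. Using $\coth y\le1+1/y$, we find
$$|sG(s)|\le\prod_j\frac{e^{s\tau}+e^{a_j\tau}}{|e^{s\tau}-e^{a_j\tau}|}=\prod_j\coth\frac{\tau|s-a_j|}2\le\prod_j\frac{s+r_j^2}{|s-a_j|}.\tag{11}$$

Now consider the rational function
$$H(w):=w^2G(w^2)\prod_j\frac{(w^2-\lambda_j)(w^2-a_j)}{(w+\mathrm ir_j)^4}.$$
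It is bounded at infinity and has no poles in the closed upper half-plane. For real $w$, we have $|w^2-\lambda_j|\le w^2+r_j^2=|w+\mathrm ir_j|^2$. Together with (11) and continuity, this gives $|H|\le1$ on the real axis. By the maximum principle, $|H|\le1$ in the upper half-plane.

Every $s$ with $|s|=R$ equals $w^2$ for some $w$ with $\mathrm{Im}\,w\ge0$. For such $s$, therefore,
$$|sG(s)|\le\prod_j\frac{(\sqrt R+r_j)^4}{(R-r_j^2)^2}=\prod_j\Big(\frac{1+r_j/\sqrt R}{1-r_j/\sqrt R}\Big)^2\le e^{5\nu},$$
where we used $r_j/\sqrt R\le1/2$. The formula $g(z)=\frac1{2\pi\mathrm i}\oint_{|s|=R}G(s)e^{sz}\,\mathrm ds$ now gives (10).

Let $M:=Rt+\nu$. If $M\le1$, then (10) gives $|g|\le e^6$ on the disc $|z-t|\le1/R$. Cauchy's estimate yields $|g''(t)|\le2e^6R^2$.

If $M>1$, consider $\ln|g(t+t\zeta)|$ for $|\zeta|\le1$. This subharmonic function is at most $5M$ by (10), and it is at most $0$ for real $\zeta$. In each half-disc, the harmonic measure of the arc is
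$$\frac2\pi\Big|\arg\frac{1+\zeta}{1-\zeta}\Big|\le2|\zeta|.$$
Hence, $\ln|g(t+t\zeta)|\le10M|\zeta|$. Cauchy's estimate on the disc $|z-t|\le t/M$ yields $|g''(t)|\le2e^{10}(M/t)^2$. □

**Proof of Theorem 3.3:** If $|\lambda_j|>R$, then $|\mathrm{Im}\,\lambda_j|>R/2$ or $|\mathrm{Re}\,\lambda_j|>R/2$. Splitting $T(R)$ accordingly gives $\int_0^\infty\vartheta\le2W+2d$. Since $\int_0^\infty\chi=3$, we obtain
$$\int_0^h\eta\le2d+3(2W+2d).$$
Each of the $d$ remaining terms in (7) has integral $4$. This proves the first claim.

For the second claim, let $\|f\|_{[0,h]}=1$. The function $f(h-\cdot)$ belongs to $E(-\Lambda)$, and $-\Lambda$ has the same density $\rho$. We may thus assume that $t\le h/2$.

Put $R_i:=2^i\eta(t)$ for $i\ge0$. The integrand in (6) is nonincreasing in $R$, so
$$R_i\,\chi\big(t/\vartheta(R_i)\big)<\eta(t).$$
This means that $\chi(t/\vartheta(R_i))<2^{-i}$, and hence that $\vartheta(R_i)<2^{-i/2}t<h$. Consequently,
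$$T(R_i)\le2^{-i/2}t.\tag{12}$$

Let $J:=[t/2,h-t/2]$. Apply Lemma 3.1 with $\delta=t/2$ to the exponents of modulus greater than $R_i$. By (12), this gives functions $g_i$, involving only the $\lambda_j$ with $|\lambda_j|\le R_i$, such that
$$\|f-g_i\|_J\le e_i:=16\cdot2^{-2^{i/2}/32}.$$
For all large $i$, we take $g_i=f$. With $g_{-1}:=0$ and $e_{-1}:=1$, we obtain the finite sum
$$f=\sum_{i\ge0}(g_i-g_{i-1}),\qquad\|g_i-g_{i-1}\|_J\le e_i+e_{i-1}.$$

We apply Lemma 3.2 to each nonzero term on the interval $J$, with $\tau=h/(2d)$ and $R=20R_i$. Its hypotheses hold for the following reasons. The interval $J$ has length at least $h/2$, and $t$ lies in its left half, at distance $t/2$ from the endpoint. Moreover, $R_i\ge d/h$, so the exponents involved are those with $\mu_j\le R_i$, and they satisfy $r_j^2\le5\mu_j\le5R_i$. We obtain
$$|f''(t)|\le C\sum_{i\ge0}(e_i+e_{i-1})\Big(R_i+\frac{\nu_i}t\Big)^2,\qquad\nu_i:=\sum_{j:\,\mu_j\le R_i}\sqrt{\mu_j/R_i}.\tag{13}$$

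It remains to bound $\nu_i$. By (12), the number of exponents with $R_0<|\lambda_j|\le R_i$ is at most $R_iT(R_0)\le R_it$. Hence, $\nu_i\le\nu_0+R_it$.

If $\mu_j\le R_0=\eta(t)$, then $t\le\theta_j$. Since $\sqrt t\,\eta(t)$ is nonincreasing, it follows that $\eta(t)\ge\mu_j\sqrt{\theta_j/t}$. The corresponding term of $\nu_0$ is therefore at most $(t/\theta_j)^{1/4}$, which gives $R_0+\nu_0/t\le\rho(t)$.

Altogether, $R_i+\nu_i/t\le2^{i+1}\rho(t)$. As $\sum_i4^i(e_i+e_{i-1})$ is a finite absolute constant, the claim follows from (13). □

**Proof of Lemma 4.2:** Let $\|f\|_{[0,h]}=1$, and let $[a,b]\subseteq[0,h/2]$ be an interval of the grid. The Green function of linear interpolation on $[a,b]$, as a function of the integration variable $s$, has modulus at most $s-a$. Since $\rho$ is nonincreasing, $(s-a)\rho(s)\le\int_a^s\rho$. Theorem 3.3 therefore gives
$$\|f-\tilde f\|_{[a,b]}\le C\int_a^b(s-a)\rho(s)^2\,\mathrm ds\le C\Big(\int_a^b\rho\Big)^2\le C\Big(\frac{24d+12W}L\Big)^2.$$
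The intervals in $[h/2,h]$ are treated by reflection. □

**Proof of Theorem 4.3:** Let $u\in F_{\mathcal H}(x,\alpha)$, and let $p\in\mathbb R^n$ satisfy $|p^\top y|\le V(y)$ for all $y$. Put $f(t):=e^{\alpha t}p^\top\xi(t,x,u)$. The time derivative of $\xi$ solves the homogeneous equation, so the Cayley–Hamilton theorem gives $f\in E(\lambda_1,\ldots,\lambda_n,\alpha)$. The additional real exponent $\alpha$ does not change $W$.

By (2), we have $|f|\le V(x)$ on $\mathcal H\cup\{0\}$, and hence $\|\tilde f\|_{[0,h]}\le V(x)$. If $C_0$ is large enough, Lemma 4.2 and (8) give
$$\|f\|_{[0,h]}\le V(x)+\tfrac\varepsilon2\|f\|_{[0,h]}.$$
Since $\varepsilon\le1$, this implies $\|f\|_{[0,h]}\le(1+\varepsilon)V(x)$. Taking the supremum over $p$ gives $\kappa(\mathcal H)\le1+\varepsilon$. □

**Proof of Corollary 4.4:** Every ideally feasible pair is feasible. This proves that both laws are well defined, and it proves the two comparison statements.

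Let $(h_k,\alpha^{(k)})$ be the pair used at time $t_k$. Since $h_k$ is a checkpoint,
$$V(x(t_{k+1}))\le e^{-\alpha^{(k)}h_k}V(x(t_k)).$$
By Theorem 4.3, $V(x(t))\le(1+\varepsilon)e^{-\alpha^{(k)}(t-t_k)}V(x(t_k))$ on $[t_k,t_{k+1}]$. We have $\alpha^{(k)}=\alpha$ for MAC and $\alpha^{(k)}\ge\alpha_1$ for AAC, and $t_k\to\infty$ in both cases. Iterating the first inequality and applying the second one once proves GES with the stated rate and gain. □

**Proof of Lemma 5.1:** Let $D$ be the polynomial of degree $2k$ given by the Dirichlet kernel,
$$D(\sin\theta)=\frac{\sin((2k+1)\theta)}{(2k+1)\sin\theta}=\frac1{2k+1}\sum_{|j|\le k}\cos2j\theta.$$
For $\pi/(2k+1)\le|\theta|\le\pi/2$, the quotient has modulus at most $1/2$. For smaller $|\theta|$, it is positive, and $1-\cos2j\theta\ge8j^2\theta^2/\pi^2$ for $|j|\le k$. Hence,
$$|D(y)|\le1-\tfrac14\min\{1,k^2y^2\}\qquad\text{for }|y|\le1.\tag{14}$$

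For frequencies $b_i$ to be chosen below, put
$$\psi(\tau):=\frac1{2r}\sum_{i=1}^{2r}\cos b_i\tau,\qquad y:=e^{-t}-e^{-t_0},\qquad f(t):=(1-e^{2t_0}y^2)^kD(y)\,\psi(t-t_0).$$
The quadratic polynomial $1-e^{2t_0}y^2$ in $e^{-t}$ has no constant term, so $f\in\mathcal E$. Since $t_0\le\ln2$, we have $|y|\le e^{-t_0}\le1$ for all $t\ge0$. All three factors of $f$ thus have modulus at most $1$, and $f(t_0)=1$.

Suppose that $t\in[0,1]$ and $f(t)>1-20\varepsilon$. By (14) and $|t-t_0|\le e|y|$, the difference $t-t_0$ then belongs to
$$Z:=\{\tau\mid|\tau|\le25\sqrt\varepsilon/k\text{ and }|\psi(\tau)|>1-20\varepsilon\}.$$
This set does not depend on $t_0$, and $|Z|\le50\sqrt\varepsilon/k$. It remains to achieve $|Z|\le C\sqrt\varepsilon/b$ when $b>0$.

Choose the $b_i$ independently and uniformly in $[0,b]$. If $\tau\in Z$, then the mean of the numbers $\sin^2b_i\tau$ is less than $40\varepsilon$, so at least $r$ of them are at most $80\varepsilon$. For a single index and $\tau\neq0$, this event has probability at most $C\sqrt\varepsilon\max\{1,1/(b|\tau|)\}$. There are at most $4^r$ sets of $r$ indices, and $r\ge2$. Hence, for an absolute constant $C_1$,
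$$\Pr(\tau\in Z)\le(C_1\sqrt\varepsilon)^r+\min\Big\{1,\Big(\frac{C_1\sqrt\varepsilon}{b|\tau|}\Big)^2\Big\}.$$

Take $\varepsilon_0$ so small that $C_1\sqrt\varepsilon\le\varepsilon^{1/4}$. Integrating over $|\tau|\le25\sqrt\varepsilon/k$ bounds the expectation of $|Z|$ by
$$\frac{50\sqrt\varepsilon}k\,\varepsilon^{r/4}+\frac{4C_1\sqrt\varepsilon}b\le\frac{C\sqrt\varepsilon}b,$$
where we used $b\le k\varepsilon^{-r/4}$. Some choice of the frequencies therefore satisfies this bound. □

**Proof of Theorem 5.2:** By rescaling time, we may take $h=1$.

*Choice of parameters.* Let $q:=\lfloor(n-2)/32\rfloor$, so that $q\ge1$ and $q\ge n/65$.

- If $\Omega\le n/\sqrt\varepsilon$, take $k=q$, $r=2$ and $b=q\Omega/(2n)$.
- Otherwise, take $k=1$, $r=2q$ and $b=\Omega$.

In both cases, (9) ensures that Lemma 5.1 applies. Moreover,
$$b\le\Omega,\qquad k+b\ge(n+\Omega)/130,\qquad\dim\mathcal E\le16kr\le n-2.$$

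*A polyhedral norm on $\mathcal E$.* We use an Euler approximation, a standard way of constructing polyhedral Lyapunov functions [15]. Let $A_0$ denote differentiation on $\mathcal E$. For small $\alpha,\sigma>0$, put
$$Y:=I+\sigma(A_0+\alpha I),\qquad N(\phi):=\sup_{l\ge0}|(Y^l\phi)(0)|.$$
The operator $A_0$ is diagonalisable, and its eigenvalues $\lambda$ satisfy $\mathrm{Re}\,\lambda\le-1$. For small $\alpha$ and $\sigma$, the numbers $1+\sigma(\lambda+\alpha)$ and $e^{\sigma\lambda}$ have modulus at most $e^{-\sigma/2}$ and differ by $O(\sigma(\alpha+\sigma))$. Their $l$-th powers therefore differ by $O(\alpha+\sigma)$, uniformly in $l$.

Since $\mathcal E$ is finite dimensional, we can thus fix $\sigma$ and $\alpha\le\ln(1+\varepsilon)$ such that $Y^l\to0$ and
$$|\phi(0)|\le N(\phi)\le2\|\phi\|_{[0,\infty)}\qquad\text{for all }\phi\in\mathcal E.$$
If $N(\phi)=0$, all derivatives of $\phi$ vanish at $0$, so $N$ is a norm. Since $Y^l\to0$, only finitely many $l$ matter in its definition, so $N$ is polyhedral. Finally, $N(Y\phi)\le N(\phi)$ and $e^{(A_0+\alpha I)t}=e^{-t/\sigma}e^{Yt/\sigma}$. Expanding the last exponential gives
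$$N(e^{A_0t}\phi)\le e^{-\alpha t}N(\phi)\qquad\text{for }t\ge0.\tag{15}$$

*The plant.* Let $\pi_0\phi:=\phi(0)$. Choose $K\ge1$ such that $\|\phi'\|_{[0,\infty)}\le2K\varepsilon\|\phi\|_{[0,\infty)}$ on $\mathcal E$. Take the state $x=(\phi,w,z)\in\mathcal E\times\mathbb R\times\mathbb R^{n-1-\dim\mathcal E}$, with any basis of $\mathcal E$, and let
$$\dot\phi=A_0\phi,\qquad\dot w=K\big(-w+\tfrac12\pi_0\phi+u\big),\qquad\dot z=-z,$$
$$V(x):=\max\{N(\phi),|w|,\|z\|\}.$$
This plant is stable, and $V$ has the form $\|Px\|$. The nonreal eigenvalues of $A+\alpha I$ satisfy $|\mathrm{Im}\,\lambda|\le b$ and $|\mathrm{Re}\,\lambda|\ge k/2$. This proves statement 1 and the final statement of the theorem.

Let $u=0$. Then $e^{\alpha t}N(\phi)$ and $e^{\alpha t}\|z\|$ do not increase. The variable $e^{\alpha t}w$ obeys a first-order equation with decay rate $K-\alpha\ge K/2$ and with a forcing term of modulus at most $\frac K2V(x(0))$. Its modulus therefore stays at most $V(x(0))$. Hence, $0\in F_{\mathcal H}(x,\alpha)$ for all $x$ and $\mathcal H$, which proves statement 2.

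*Counting the checkpoints.* Suppose that $\mathcal H$ has $L$ elements and that $(L+1)|Z|<\ln2$. Then there is a $t_0\in[0,\ln2]$ such that $t-t_0\notin Z$ for all $t\in\mathcal H\cup\{0\}$. Let $f$ be the corresponding function from Lemma 5.1. Apply $u=2$ from an initial state $x$ with
$$\phi=f,\qquad w=2+\tfrac12f(0),\qquad\|z\|=v:=(1+\varepsilon)\big(\tfrac52-9\varepsilon\big)\ge2.$$

Along this solution, $\pi_0\phi=f(t)$. The error $\Delta:=w-2-f/2$ satisfies $\dot\Delta=-K\Delta-f'/2$ and $\Delta(0)=0$, so $|\Delta|\le\varepsilon$. On $\mathcal H\cup\{0\}$, we therefore have $0<w\le\frac52-9\varepsilon$, and hence $e^{\alpha t}|w|\le v$.

Together with (15), $N(f)\le2$ and the decay of $z$, this shows that $V(x)=v$ and that all checkpoint constraints hold. Furthermore, $|u|\le v\le\beta\|x\|$, so $u\in F_{\mathcal H}(x,\alpha)$. However,
$$V(\xi(t_0,x,u))\ge\tfrac52-\varepsilon>(1+3\varepsilon)\big(\tfrac52-9\varepsilon\big)\ge(1+\varepsilon)v,$$
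so that $\kappa(\mathcal H)>1+\varepsilon$.

Consequently, $\kappa(\mathcal H)\le1+\varepsilon$ implies
$$2L\ge L+1\ge\frac{\ln2}{|Z|}\ge\frac{k+b}{C\sqrt\varepsilon}\ge\frac{n+\Omega}{130\,C\sqrt\varepsilon},$$
which proves statement 3. □
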